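# Consistent principal component scores from m + 1 observations: sharp thresholds under balanced variances

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the sample size $n$ is fixed and $m$ eigenvalues grow linearly with the dimension $p$, the sample principal component (PC) scores converge to a randomly scaled and rotated version of the population scores. We determine when this distortion can be removed in a centred $m$-factor model with balanced variances, a condition satisfied whenever all variables have the same population variance. We assume that the loadings stay away from centred quadrics and that the spiked eigenvalues are separated and of a common order $\lambda$. For a signal spread over $k$ variables, $\lambda\le k\le p$, we estimate the population scores and eigenvalues with relative error of order $k\sqrt p/\lambda^2$, provided this tends to zero and $n\ge m+1$. The noise must be independent of the factors and weakly dependent, with bounded eighth moments (and no skewness if $n=2$), but its distribution may be unknown. Lower bounds for normal data show that neither the rate nor the sample size can be improved in this class. For a pervasive signal with $\lambda=p^\alpha$, the scores are therefore consistently estimable if and only if $n\ge m+1$ and $\alpha>3/4$. For $1/2<\alpha\le 3/4$, the score plot is still correct up to a linear map, but no method can undo the map.

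Keywords: Consistency, High-dimensional data, Minimax lower bound, Pervasive factors, Principal component scores, Visualization.

## 1 Introduction

A plot of the first few principal component (PC) scores is a standard summary of a data set with many variables and few observations. Hellton and Thoresen (2014) explained why it works even though the sample eigenvectors are inconsistent. A pervasive signal makes the leading $m$ eigenvalues linear in the dimension, and the ratio between a sample score and its population counterpart then converges to a common scaling $R_j$ plus an individual term $\varepsilon_{ij}$. The plot is thus a random linear image of the population plot.

This distortion is the sampling error in the covariance matrix of $n$ latent vectors. Adding variables does not add latent vectors, so one might expect that only a larger sample can reduce it. Recent impossibility theorems support this view (Bernstein et al., 2026; Gurdogan and Shkolnik, 2026).

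In this paper we show that the distortion can be removed with $m+1$ observations if the variables have equal variances, or more generally balanced variances, and the loadings are sufficiently varied. The reason is that a variable with large loadings then has less room for noise. No single variable reveals this trade-off, but it can be measured across variables, and it fixes the metric on the latent space. We also find the limits of this improvement. Within the class considered, $m$ observations are not enough, and the eigenvalues of a pervasive signal must grow faster than $p^{3/4}$.

After reviewing earlier results, we describe the variance structure and construct the estimator. We then prove its rate of convergence and the two lower bounds. Finally, we draw the consequences for score plots and give a special case in which a single observation reveals its own score.

## 2 Principal component analysis

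### 2.1 Methods and notation

The columns of the $p\times n$ matrix $X=[x_1,\dots,x_n]$ are independent and identically distributed, with mean zero and covariance matrix $\Sigma$. Write $\lambda_1\ge\lambda_2\ge\cdots$ and $v_1,v_2,\dots$ for the eigenvalues and eigenvectors of $\Sigma$. The standardized population scores are
$$z_{ij}=v_j^Tx_i/\sqrt{\lambda_j},\qquad i\le n,\ j\le m,$$
and they form the $n\times m$ matrix $Z=[z_1,\dots,z_m]$. The standardized sample scores are $\hat Z=\sqrt n\,\hat U$, where $\hat U$ holds the first $m$ unit eigenvectors of $X^TX$. Throughout, $n$ and $m$ are fixed and known, and $p\to\infty$.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, and $\phi_j(A)$ and $v_j(A)$ for the $j$th eigenvalue and eigenvector of $A$. A bar denotes an average over the variables $\ell=1,\dots,p$. Scores are defined only up to sign, so their error is measured by
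$$d(Z^*,Z)=\min_J|Z^*J-Z|,$$
where $J$ ranges over the diagonal matrices with entries $\pm1$.

We use Weyl's inequality and the following form of the Davis–Kahan theorem (Yu et al., 2015). Suppose that a block of at most $m$ consecutive eigenvalues of a symmetric matrix $A$ is separated from the others by $\delta$. Then the corresponding eigenvector matrix of a symmetric matrix $\hat A$ is within $2^{3/2}\sqrt m\,\|\hat A-A\|/\delta$ of some orthonormal basis of the eigenspace of that block.

### 2.2 Brief summary of earlier results

Connor and Korajczyk (1986) showed that the span of the scores of pervasive factors can be recovered for fixed $n$. Jung et al. (2012) found the random limits of the sample eigenvalues and eigenvectors when $\lambda_j=\sigma_j^2p$. In that setting, Hellton and Thoresen (2014) proved that, with suitable signs, $\hat z_{ij}/z_{ij}$ converges in distribution to $R_j+\varepsilon_{ij}$, where
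$$R_j=\sqrt{\frac n{\phi_j(W)}}\,\sigma_jv_{jj}(W),\qquad 
\varepsilon_{ij}=\sqrt{\frac n{\phi_j(W)}}\sum_{l\ne j}\sigma_l\frac{z_{il}}{z_{ij}}v_{jl}(W),\tag{1}$$
and $W$ has entries $\sigma_j\sigma_lz_j^Tz_l$. Shen et al. (2012) had found a random scaling for faster growing eigenvalues.

Yata and Aoshima (2012) and Jung (2022) correct eigenvalues and scores for the inflation caused by the non-spiked components. For fixed $n$, these corrections leave the randomness of $W$ in place. Bernstein et al. (2026) proved that the rotation error of the sample eigenvectors cannot be estimated without further assumptions. Gurdogan and Shkolnik (2026) proved that, under isotropic noise, the alignment between sample and population eigenvectors cannot be recovered even when the eigenvalues and the signal subspace are known. Neither result restricts the diagonal of $\Sigma$.

Several of our ingredients have precedents. Hoff et al. (2014) compared the information in normal models with known, equal and unrestricted variances, as $n\to\infty$. The use of higher moments against measurement error goes back to Geary (1942), and Bonhomme and Robin (2009) use moments up to order four to separate independent factors from noise. Independent non-normal coordinates can also identify a rotation (Rohe and Zeng, 2023), although not the population scale of a fixed number of scores. Our lower bounds use priors with matching moments, as in Lepski et al. (1999). To our knowledge, consistency for fixed $n$ under balanced variances and the two thresholds are new.

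## 3 Data structure and variances

Consider the latent variable model
$$x_i=Bf_i+e_i,\qquad i=1,\dots,n,$$
where $f_i\in\mathbb R^m$ has covariance matrix $I$ and is independent of the noise $e_i$. Let $b_\ell^T$ be the $\ell$th row of $B$, let $\Psi=\operatorname{var}e_i$ and $\psi_\ell=\Psi_{\ell\ell}$, and let $F$ be the matrix with rows $f_i^T$. The $n$ measurements of variable $\ell$ form the vector
$$y_\ell=Fb_\ell+u_\ell,\qquad u_\ell=(e_{1\ell},\dots,e_{n\ell})^T.$$

Replacing $(F,b_\ell)$ by $(FA^{-1},Ab_\ell)$ does not change the data. It does change the implied variances $\Sigma_{\ell\ell}=|b_\ell|^2+\psi_\ell$, by a quadratic form in $b_\ell$. This suggests the following definition, in which $K$ is a fixed constant.

**Definition 1** (Balanced variances). Let $\bar\sigma^2=\operatorname{tr}(\Sigma)/p$. The variances are balanced if
$$\Big|\sum_{\ell=1}^p(\Sigma_{\ell\ell}-\bar\sigma^2)\,b_\ell b_\ell^T\Big|\le K\sqrt p .$$

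Equal variances are balanced, whether or not their value is known. This covers variables standardized by their population standard deviations. The definition also permits unequal and unknown variances, provided they are nearly uncorrelated with the products of the loadings.

Suppose that $F$ has rank $m$, and let $U$ be any orthonormal basis of its column space. Put
$$T=U^TF,\qquad \mu_\ell=Tb_\ell,\qquad Q=(TT^T)^{-1}.$$
Then $|b_\ell|^2=\mu_\ell^TQ\mu_\ell$, so that $\psi_\ell=\Sigma_{\ell\ell}-\mu_\ell^TQ\mu_\ell$. Under balanced variances, $-Q$ is essentially the slope in a regression of $\psi_\ell$ on $\mu_\ell\mu_\ell^T$. To write the normal equations, define
$$S=\overline{\mu\mu^T},\qquad N=\overline{\psi\mu\mu^T},\qquad M=\overline{\mu^{\otimes4}},$$
and let $\mathcal G(D)=M[D]-\operatorname{tr}(SD)S$ for symmetric $D$, where $M[D]_{ab}=\sum_{c,d}M_{abcd}D_{cd}$. Direct substitution gives
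$$\mathcal G(Q)+N-\bar\psi S=T\Big\{\frac1p\sum_\ell(\Sigma_{\ell\ell}-\bar\sigma^2)b_\ell b_\ell^T\Big\}T^T.\tag{2}$$

### 3.1 Calibrated scores

With $n$ fixed, neither $\mu_\ell$ nor $\psi_\ell$ can be estimated consistently, but (2) requires only averages. Let $\vartheta=(M,N,a,g,c)$ range over symmetric fourth-order tensors $M$ on $\mathbb R^m$, symmetric $m\times m$ matrices $N$, scalars $a,c$ and vectors $g\in\mathbb R^n$. When $n=2$ we impose $g=0$. Define the quartic form in $t\in\mathbb R^n$
$$(\mathcal T_U\vartheta)(t)=\langle M,(U^Tt)^{\otimes4}\rangle+6|t|^2\,t^TUNU^Tt+3a|t|^4+4(g^Tt)\sum_it_i^3+c\sum_it_i^4 .$$
Let $\kappa_{3\ell}$ and $\kappa_{4\ell}$ be the third and fourth cumulants of $e_{i\ell}$. Since $u_\ell$ has independent and identically distributed entries,
$$E\big\{\overline{(t^Ty)^4}\mid F\big\}=(\mathcal T_U\vartheta)(t),\qquad \vartheta=\big(M,\ N,\ \overline{\psi^2},\ F\,\overline{\kappa_3b},\ \overline{\kappa_4}\big).\tag{3}$$

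For $n\ge m+1$, the *calibrated scores* $\tilde Z$ and eigenvalues $\tilde\lambda_j$ are computed as follows.

1. Let $\hat\psi$ be the mean of the $n-m$ smallest eigenvalues of $X^TX/p$, and put $\hat S=\hat U^T(X^TX/p-\hat\psi I)\hat U$.
2. Fit $\mathcal T_{\hat U}\vartheta$ to the form $\overline{(t^Ty)^4}$ by least squares on the coefficients. This gives $\hat M$ and $\hat N$.
3. Form $\hat{\mathcal G}$ from $\hat M$ and $\hat S$, and solve $\hat{\mathcal G}(\hat Q)=\hat\psi\hat S-\hat N$.
4. Diagonalize $p\,\hat Q^{1/2}\hat S\hat Q^{1/2}=\hat O\operatorname{diag}(\tilde\lambda_1,\dots,\tilde\lambda_m)\hat O^T$ with decreasing eigenvalues, and put $\tilde Z=\hat U\hat Q^{-1/2}\hat O$.

If a linear system is singular or $\hat Q$ is not positive definite, the output is arbitrary. The procedure has no tuning parameter.

## 4 Asymptotic results

The signal is described by two sequences $\lambda$ and $k$, with $\lambda\to\infty$ and $\lambda\le k\le p$. Here $\lambda$ is the order of the spiked eigenvalues and $k$ is the effective number of affected variables. A pervasive signal corresponds to $k=p$, and effects of fixed size correspond to $\lambda=k$. Put
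$$\gamma=\lambda/k,\qquad \eta=k\sqrt p/\lambda^2 .$$
Let $\rho(\xi,\xi')$ denote the maximal correlation between square integrable functions of $\xi$ and of $\xi'$.

**Condition 1.** The vector $f_i$ has mean zero, covariance matrix $I$ and a density that does not depend on $p$. The noise is independent of $f_i$, and for every $\ell$,
$$Ee_{i\ell}=0,\qquad Ee_{i\ell}^8\le K,\qquad \sum_{\ell'}\rho(e_{i\ell},e_{i\ell'})\le K .$$
If $n=2$, also $Ee_{i\ell}^3=0$.

**Condition 2.** With $\phi_j=\phi_j(B^TB)$ and $\phi_{m+1}=0$,
$$\phi_1\le K\lambda,\qquad \min_{j\le m}(\phi_j-\phi_{j+1})\ge\lambda/K,\qquad \sum_\ell|b_\ell|^6\le Kk\gamma^3 .$$

The next condition keeps the loadings away from every centred quadric. It says that the regression in Section 3 is free of collinearity.

**Condition 3.** For every symmetric $D$ and every real $c$,
$$\sum_\ell(b_\ell^TDb_\ell-c)^2\ge k\gamma^2|D|^2/K .$$

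**Assumption 1** (Balance). The variances are balanced in the sense of Definition 1.

**Theorem 1.** *Under Conditions 1–3 and Assumption 1, if $n\ge m+1$ and $\eta\to0$, then for $i\le n$ and $j\le m$,*
$$d(\tilde Z,Z)=O_P(\eta),\qquad \left|\frac{\tilde z_{ij}}{z_{ij}}\right|=1+O_P(\eta),\qquad \frac{\tilde\lambda_j}{\lambda_j}=1+O_P(\eta).$$

Theorem 1 holds along every sequence of models, and hence uniformly for a given $K$ and factor density.

For the lower bounds, let $\mathcal N_p$ be the class of models with normal factors and independent normal noise variables that satisfy Conditions 1–3 and Assumption 1. Let $\mathcal E_p\subset\mathcal N_p$ contain those with equal variances, and $\mathcal U_p\subset\mathcal E_p$ those with unit variances. Infima are taken over all estimators.

**Theorem 2.** *For all $n$ and $m$ there are $K,c>0$ such that*
$$\liminf_{p\to\infty}\ \inf_{Z^*}\ \sup_{\mathcal E_p}\ P\{d(Z^*,Z)\ge c\min(1,\eta)\}\ge1/3 .$$
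*The same bound holds for the loss $|\log(\lambda_1^*/\lambda_1)|$ and, if $m,n\ge2$, for the angle between the lines spanned by $z_1^*$ and $z_1$. If $m\ge2$, the class $\mathcal E_p$ can be replaced by $\mathcal U_p$.*

**Theorem 3.** *Let $n\le m$.*

*(a) There are $K,c>0$ such that*
$$\liminf_{p\to\infty}\ \inf_{Z^*}\ \sup_{\mathcal N_p}\ P\{d(Z^*,Z)\ge c\}\ge1/3 .$$

*(b) If $\gamma\le p^{-\delta}$ for some $\delta>0$, the same holds over $\mathcal U_p$, with constants depending also on $\delta$.*

**Remark 1.** Averages over the variables are measured with error $p^{-1/2}$. The span of the scores appears in the second moments at size $\lambda/p$, whereas $Q$ appears in the fourth moments at size $\lambda^2/(kp)$. For $k=p$, this accounts for the exponents $1/2$ and $3/4$.

**Proof of Theorem 1.** We need three lemmas. Write $B^TB=\Gamma\Phi\Gamma^T$, with $\Gamma$ orthogonal and $\Phi=\operatorname{diag}(\phi_1,\dots,\phi_m)$. Condition 2 and the Cauchy–Schwarz inequality give
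$$\overline{|b|^2}+\overline{|b|^4}+\overline{|b|^6}\le C\lambda/p\le C.\tag{4}$$

**Lemma 1.** *Under Conditions 1 and 2, $\lambda_j=\phi_j+O(1)$ for $j\le m$, and $E\,d(F\Gamma,Z)^2=O(1/\lambda)$. The constants depend only on $n$, $m$ and $K$.*

*Proof.* The absolute row sums of $\Psi$ are at most $K^{5/4}$, so $\|\Psi\|\le K^{5/4}$. Since $\Sigma=BB^T+\Psi$, Weyl's inequality gives the first claim. With suitable signs, the Davis–Kahan theorem gives $V=[v_1,\dots,v_m]=B\Gamma\Phi^{-1/2}+O(1/\lambda)$. For $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$,
$$Z=FB^TV\Lambda^{-1/2}+[e_1,\dots,e_n]^TV\Lambda^{-1/2}.$$
Here $B^TV\Lambda^{-1/2}=\Gamma+O(1/\lambda)$, and each entry of the last term has second moment at most $\|\Psi\|/\lambda_m$. ∎

**Lemma 2.** *Given $F$, the averages $\overline{y^{\otimes2}}$ and $\overline{y^{\otimes4}}$ differ from their conditional means by $O_P(p^{-1/2})$.*

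*Proof.* Fix an entry of $y_\ell^{\otimes2}$ or $y_\ell^{\otimes4}$. It is a function of $u_\ell$ with conditional variance $s_\ell^2\le C(1+|b_\ell|^6)$. The maximal correlation between two vectors formed from independent pairs equals the largest maximal correlation within a pair (Witsenhausen, 1975). Hence $\rho(u_\ell,u_{\ell'})=\rho(e_{1\ell},e_{1\ell'})$, and the sum over $\ell$ has variance at most
$$\sum_{\ell,\ell'}\rho(u_\ell,u_{\ell'})s_\ell s_{\ell'}\le K\sum_\ell s_\ell^2\le Cp .\qquad∎$$

The third lemma shows that one observation beyond $m$ separates $M$ and $N$ from the unknown cumulants of the noise.

**Lemma 3.** *If $n\ge m+1$, then for almost every $F$ the linear map $\mathcal T_U$ is injective for every orthonormal basis $U$ of the column space of $F$.*

*Proof.* Suppose that $\mathcal T_U\vartheta=0$, and take $w\ne0$ with $F^Tw=0$. Put $q_w(t)=\sum_iw_it_i^2$. Differentiating in the direction $w$ and dividing by four gives, for all $t$,
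$$3(w^Tt)\{t^TUNU^Tt+a|t|^2\}+3(g^Tt)q_w(t)+(g^Tw)\sum_it_i^3+c\sum_iw_it_i^3=0.\tag{5}$$

First let $n\ge3$. Call $w$ good if $w_3\neq0$ and the four cubics
$$t_1q_w,\qquad t_2q_w,\qquad \sum_it_i^3,\qquad \sum_iw_it_i^3$$
are linearly independent on the plane $\{w^Tt=0,\ t_i=0\text{ for }i>3\}$. After $t_3$ is eliminated, the determinant of their coefficients is a rational function of $(w_1,w_2,w_3)$.

This function is non-zero at $(1,2,-1)$. Indeed, on that plane $q_w=-2t_2(2t_1+t_2)$, which vanishes at $(t_1,t_2,t_3)=(1,0,1)$ and $(1,-2,-3)$. At these two points the last two cubics take the values $(2,0)$ and $(-34,12)$. A linear relation can therefore involve neither of them, and the first two cubics are independent. Thus almost every $w$ is good.

For a good $w$, restricting (5) to the plane gives $g^Tw=c=0$. Then $(g^Tt)q_w(t)$ vanishes on the whole hyperplane $w^Tt=0$, while $q_w$ does not vanish identically there. So $g$ is a multiple of $w$, and $g^Tw=0$ forces $g=0$.

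If $n=2$, then $g=0$ by definition. Call $w$ good if $w_1w_2(w_2^2-w_1^2)\ne0$. Taking $t=(w_2,-w_1)$ in (5) then gives $c=0$.

In both cases (5) reduces to $t^TUNU^Tt+a|t|^2=0$. Taking $t=w$ gives $a=0$. Hence $N=0$, and finally $M=0$.

It remains to find a good $w$. If $F$ is standard normal and $w$ is uniform among the unit vectors with $F^Tw=0$, then $w$ is uniform on the sphere. A good $w$ therefore exists for almost every $F$. ∎

We now condition on an $F$ of rank $m$ for which Lemma 3 holds. Since the law of $F$ does not depend on $p$, conditional $O_P$ bounds imply unconditional ones. Note that $\lambda^{-1/2}\le\sqrt p/\lambda\le\eta$.

By Lemma 2,
$$X^TX/p=F(B^TB/p)F^T+\bar\psi I+O_P(p^{-1/2}).$$
The first term has $m$ non-zero eigenvalues, all of order $\lambda/p$. Hence there is an orthonormal basis $U$ of the column space of $F$ such that
$$\hat U-U=O_P(\sqrt p/\lambda).\tag{6}$$
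This basis may depend on the data, which is harmless because (2) and (3) hold for every basis. Weyl's inequality gives $\hat\psi-\bar\psi=O_P(p^{-1/2})$. Since $|S|=O(\lambda/p)$, it follows from (6) that $\hat S-S=O_P(p^{-1/2})$.

Let $\vartheta$ be the true value in (3). Only the terms containing $M$ and $N$ involve the subscript of $\mathcal T_U$, and $|M|+|N|=O(\lambda/p)$ by (4). Thus (6) gives $\mathcal T_{\hat U}\vartheta-\mathcal T_U\vartheta=O_P(p^{-1/2})$. Together with Lemma 2, this shows that the coefficients of $\overline{(t^Ty)^4}$ and of $\mathcal T_{\hat U}\vartheta$ differ by $O_P(p^{-1/2})$.

The set of possible bases $U$ is compact. By Lemma 3 and continuity, the smallest singular value of $\mathcal T_{\hat U}$ is therefore bounded away from zero with probability tending to one. Consequently $\hat M-M$, $\hat N-N$ and $\hat{\mathcal G}-\mathcal G$ are all $O_P(p^{-1/2})$.

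The matrix $T$ has the same singular values as $F$, and $k\gamma^2/p=1/(\eta\sqrt p)$. Condition 3 therefore gives
$$\langle D,\mathcal G(D)\rangle=\min_c\overline{(b^TT^TDTb-c)^2}\ge\frac{c_F|D|^2}{\eta\sqrt p}$$
for some $c_F>0$. As $\eta\to0$, we obtain $\|\hat{\mathcal G}^{-1}\|=O_P(\eta\sqrt p)$. By (2) and Assumption 1,
$$\hat{\mathcal G}(\hat Q-Q)=\hat\psi\hat S-\hat N-\hat{\mathcal G}(Q)=O_P(p^{-1/2}),$$
so $\hat Q-Q=O_P(\eta)$.

The matrix $O=Q^{1/2}T\Gamma$ is orthogonal, and $p\,Q^{1/2}SQ^{1/2}=O\Phi O^T$. Hence
$$(p/\lambda)\,\hat Q^{1/2}\hat S\hat Q^{1/2}=O(\Phi/\lambda)O^T+O_P(\eta).$$
The eigenvalues of $\Phi/\lambda$ are separated from each other and from zero. It follows that $\tilde\lambda_j/\phi_j=1+O_P(\eta)$ and, up to column signs, $\hat O=O+O_P(\eta)$. Therefore
$$\tilde Z=UQ^{-1/2}O+O_P(\eta)=F\Gamma+O_P(\eta).$$
Lemma 1 now gives the first and third claims. Since $f_i$ has a density, $\sup_{|v|=1}P(|v^Tf_i|\le t)\to0$ as $t\to0$. Thus $1/z_{ij}=O_P(1)$, which gives the second claim. ∎

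**Proof of Theorem 2.** We may assume that $\gamma\le\gamma_0$ for a small constant $\gamma_0$, to be chosen last. Indeed, a model that satisfies the conditions for $(\gamma_0\lambda,k,K)$ also satisfies them for $(\lambda,k,K/\gamma_0^2)$, and replacing $\lambda$ by $\gamma_0\lambda$ increases $\eta$. The other constants below do not depend on $\gamma_0$.

*Two priors.* Let $\beta_\ell$ be uniform on the box $\prod_{j\le m}[-1/j,1/j]$, so that $S_0=E\beta_\ell\beta_\ell^T$ is diagonal with entries $1/(3j^2)$. Let $\xi_\ell$ be Bernoulli with mean $k/p$, take all these variables independent, and put $a_\ell=\sqrt\gamma\,\xi_\ell\beta_\ell$.

For $m=1$, let $D=1$. For $m\ge2$, let $D_{11}=D_{12}=D_{21}=1$ and $D_{22}=-4$, with all other entries zero, so that $\operatorname{tr}(DS_0)=0$. Put
$$h(a)=a^TDa-E(a_\ell^TDa_\ell),\qquad A_s=(I+sD)^{1/2},\qquad \theta=c_1\min(1,\eta),$$
where $c_1$ is small. For $0\le s\le\theta$, let $P_s$ be the joint law obtained from the normal model with
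$$b_\ell=A_sa_\ell,\qquad \psi_\ell=1-|a_\ell|^2-s\,h(a_\ell).$$
For small $\gamma_0$ we have $|a_\ell|\le1$ and $|\psi_\ell-1|\le0.1$. All variances equal $1+sE(a_\ell^TDa_\ell)$, which is $1$ if $m\ge2$.

Since $k\to\infty$,
$$B^TB/\lambda=A_sS_0A_s+O_P(k^{-1/2}).\tag{7}$$
Moreover, $\beta_\ell$ has a density, so every non-zero quadratic form in $\beta_\ell$ has positive variance. Applying the law of large numbers to the variables with $\xi_\ell=1$ shows that Conditions 1–3 hold with probability tending to one, for a $K$ depending only on $m$.

*The priors are hard to distinguish.* Put $G=FA_s$. Its rows are independent $N(0,I+sD)$, and $y_\ell=Ga_\ell+u_\ell$. Let $\kappa(y;a,v)$ be the density of the equal mixture of the two laws $N(\pm Ga,(1-v)I)$. Since $a_\ell$ is symmetric and $h$ is even, the $y_\ell$ are, given $G$, independent with density
$$\pi_s(y)=E\,\kappa\big(y;a,|a|^2+s\,h(a)\big),$$
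where $a$ is distributed as $a_\ell$.

Choose $L$ with $P_0(|G|>L)\le0.01$. For $|G|\le L$, $|a|\le1$ and $|v|\le0.1$, we have $\kappa\ge C^{-1}e^{-0.6|y|^2}$, and the derivatives of $\kappa$ in $(a,v)$ up to order three are bounded by $Ce^{-0.4|y|^2}$. Since $\kappa$ is even in $a$,
$$|\partial_v\kappa(y;a,v)-\partial_v\kappa(y;0,0)|\le C(|a|^2+|v|)e^{-0.4|y|^2}.$$
Now $\partial_s\pi_s=E\{h\,\partial_v\kappa\}$, and we may subtract $\partial_v\kappa(y;0,0)$ inside the expectation because $Eh=0$. As $Eh^2\le CE|a|^4$, this gives
$$|\partial_s\pi_s(y)|\le C\,E|a|^4\,e^{-0.4|y|^2}\le\frac C{\eta\sqrt p}\,e^{-0.4|y|^2}.$$
It follows that
$$p\int\frac{(\pi_\theta-\pi_0)^2}{\pi_0}\,dy\le\frac{C\theta^2}{\eta^2}\le Cc_1^2 .$$
The left side bounds the Kullback–Leibler divergence between the conditional laws of $X$. The two laws of $G$ differ by $O(\theta)$ in total variation. By Pinsker's inequality, for small $c_1$ the laws of $(G,X)$ under $P_0$ and $P_\theta$ differ by at most $0.05$ in total variation.

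*The targets are separated.* Let $\Gamma_s$ be the eigenvector matrix of $A_sS_0A_s$, chosen continuously with $\Gamma_0=I$. By Lemma 1, (7) and $k\ge\lambda$, under $P_s$,
$$d(GA_s^{-1}\Gamma_s,Z)=O_P(\lambda^{-1/2}),\qquad \lambda_1/\lambda=\phi_1(A_sS_0A_s)+O_P(\lambda^{-1/2}),\tag{8}$$
uniformly in $s$ and $\gamma$. First-order perturbation gives $\phi_1(A_sS_0A_s)=(1+s)/3+O(s^2)$. It also shows that the first column of $A_s^{-1}\Gamma_s$ is
$$(1-s/2,\ s/3,\ 0,\dots,0)^T+O(s^2),$$
where only the first entry is present if $m=1$.

Each of the three losses is a pseudometric. Fix one, and let $\tau_s(G)$ be the approximation to its target given by (8). Almost surely, $G$ does not annihilate $(-1/2,1/3,0,\dots,0)^T$, and its first two columns are linearly independent if $m,n\ge2$. Hence, for small $c_1$, there is $c_2>0$ such that $\tau_0(G)$ and $\tau_\theta(G)$ are at least $4c_2\theta$ apart with $P_0$-probability at least $0.99$.

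For a given estimator, let $\Omega_s$ be the event that it is at least $2c_2\theta$ from $\tau_s(G)$. The triangle inequality and the total variation bound give
$$P_0(\Omega_0)+P_\theta(\Omega_\theta)\ge0.99-0.05,$$
so $P_s(\Omega_s)\ge0.47$ for some $s\in\{0,\theta\}$.

Finally, $\lambda^{-1/2}/\min(1,\eta)\le\max(\lambda^{-1/2},\gamma^{3/2})$. For small $\gamma_0$ and large $p$, (8) therefore places the target within $c_2\theta$ of $\tau_s(G)$ with probability at least $0.99$. Thus, with $P_s$-probability at least $0.46-o(1)$, the model belongs to the class and the loss is at least $c_2\theta$. Some model in the class attains this probability. ∎

The proof of Theorem 3 is deferred to the Appendix.

## 5 Implications for the visualization of scores

For large $K$, Theorems 1–3 show that the population scores can be estimated consistently, uniformly over $\mathcal N_p$, if and only if
$$n\ge m+1\qquad\text{and}\qquad \lambda^2/(k\sqrt p)\to\infty .$$
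On the other hand, (6) and Lemma 1 use only Conditions 1 and 2. They show that the ordinary score plot is asymptotically a linear image of the population plot as soon as $\lambda/\sqrt p\to\infty$. For a pervasive signal with $\lambda=p^\alpha$ and $n\ge m+1$, there are thus two regimes.

| Signal strength | Ordinary score plot | Scaling and rotation |
|---|---|---|
| $1/2<\alpha\le3/4$ | correct up to a linear map | cannot be removed uniformly |
| $3/4<\alpha\le1$ | correct up to a linear map | removable, with optimal error $p^{3/2-2\alpha}$ |

The bound for the angle in Theorem 2 shows that, in the first regime and for $m\ge2$, an error remains even if each axis may be rescaled freely. For effects of fixed size, pervasiveness is not needed, as the condition on the signal becomes $k/\sqrt p\to\infty$.

**Example 1.** Draw the $b_{\ell j}$ independently, equal to $\pm c_j$ with probability $r_j/2$ each and to zero otherwise. Assume that $0<r_j<1$, that the numbers $r_jc_j^2$ are positive and distinct, and that $\sum_jc_j^2<1$. Let the variables have unit variance and let Condition 1 hold.

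The support of $b_\ell$ contains the origin, a non-zero point on each axis, and the pairwise sums of these points. It therefore lies on no centred quadric. By the law of large numbers, Conditions 2 and 3 hold almost surely for large $p$, with $\lambda=k=p$. After calibration, the random limit (1) is replaced by
$$|\tilde z_{ij}/z_{ij}|=1+O_P(p^{-1/2}).$$
For $m=2$, three observations thus determine their population scores and both population eigenvalues with vanishing relative error.

**Example 2.** Neither Assumption 1 nor Condition 3 can be dropped. Take a normal model satisfying Conditions 1 and 2, a symmetric $D\ne0$, and $A=(I+sD)^{1/2}$ for a small fixed $s>0$. Form a second model with loadings $Ab_\ell$ and the same noise.

In both models $y_\ell=Gb_\ell+u_\ell$, where the rows $g_i^T$ of $G$ are $N(0,I)$ in the first and $N(0,A^2)$ in the second. The likelihood ratio of $(G,X)$ is a positive function of $G$ that does not depend on $p$, so convergence in probability under one model implies it under the other. By Lemma 1, the length of the first row of $Z$ tends to $|g_1|$ in the first model and to $|A^{-1}g_1|$ in the second. These differ almost surely, so no estimator is consistent in both.

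In particular, the distortion cannot be removed under isotropic noise alone. If $b_\ell^TDb_\ell$ is constant in $\ell$, the construction also preserves equal variances. This happens in the block model of Hellton and Thoresen (2014, Example 1), where $b_{\ell1}b_{\ell2}=0$. There, equal variances cannot distinguish independent clusters from correlated ones.

The restriction on $\gamma$ in Theorem 3(b) cannot be dropped either.

**Result 1.** *Let $m=n=1$, and assume Condition 1 with normal noise. If all variances equal one and $\sum_\ell b_\ell^2\ge p/K$, then $|z_{11}|$ and $\lambda_1/p$ can be estimated consistently.*

The estimator, given in the Appendix, counts sign changes among the Hermite moments of the single observation. Together with Theorem 3(b), this gives linear eigenvalue growth a sharp role. In the class $\mathcal U_p$ with one pervasive component and $\lambda=p^\alpha$, one observation determines its own score if and only if $\alpha=1$.

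## 6 Conclusion

Under balanced variances and Conditions 1–3, the random scaling and rotation of high-dimensional PC scores can be removed by adding variables instead of observations. The smallest sample size that suffices over this class is $m+1$, and the optimal error is of order $k\sqrt p/\lambda^2$ whenever this tends to zero.

Balance is an identifying assumption about the population, and dividing by sample standard deviations does not create it. We have also assumed known means and noise that is independent of the factors, which excludes binomial models for genotypes. The results are asymptotic, and the constants may be large when $n$ is close to $m$. It remains open whether $m$ observations suffice in the narrower class $\mathcal U_p$ when $m\ge2$ and the eigenvalues are linear in $p$.

## Appendix

**Proof of Theorem 3.** By Lemma 1, the length of the first row of $Z$ is $|f_1|+o_P(1)$. We show that $|f_1|$ cannot be estimated. Additional observations can only help, so let $n=m$. As in the proof of Theorem 2, we may take $\gamma$ smaller than a fixed constant.

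In both parts, $b_\ell=\sqrt\gamma\,\xi_\ell\beta_\ell$, with $\xi_\ell$ as before. The law of the independent pairs $(b_\ell,\psi_\ell)$ depends on a parameter $\omega$, which is uniform on a small ball and independent of $F$. We construct a smooth function $H=H(F,\omega)$ of the same dimension as $\omega$, where neither $H$ nor the ball depends on $p$, such that:

(i) $\det\partial_\omega H\ne0$ almost everywhere;

(ii) given $(F,\omega)$, the law of $X$ is within $o(1)$ in total variation of a law that depends only on $H$ and $p$;

(iii) for large $K$ and $p$, the model belongs to the required class with probability at least $0.9$.

These properties suffice. By (i), the map $(F,\omega)\mapsto(F,H)$ is a local diffeomorphism almost everywhere, so $(F,H)$ has a density. The conditional law of $|f_1|$ given $H$ then has no atoms. By dominated convergence, there is $c>0$ with
$$E\sup_tP\big(\big||f_1|-t\big|\le2c\ \big|\ H\big)\le1/4 .$$
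By (ii), any function of $X$ is within $2c$ of $|f_1|$ with probability at most $1/4+o(1)$. Apply this to the length of the first row of $Z^*$. By (iii), with probability at least $0.65-o(1)$ the model is in the class and $d(Z^*,Z)\ge c$.

(a) Let $r=m(m+1)/2+1$, and let $\omega=(S_1,\dots,S_r)$ consist of symmetric matrices. Choose the ball so that, on its closure, they are positive definite and affinely independent, and their mean has distinct eigenvalues. The linear equations
$$\sum_{j=1}^r(\alpha_j+\operatorname{tr}S_j)=0,\qquad \sum_{j=1}^r\{(\alpha_j+\operatorname{tr}S_j)S_j+2S_j^2\}=0\tag{9}$$
then have a unique solution $\alpha_j(\omega)$, which is smooth and bounded.

For each variable, choose $j$ uniformly from $\{1,\dots,r\}$, draw $\beta_\ell\sim N(0,S_j)$, and put $\psi_\ell=1+\gamma\xi_\ell\alpha_j$. This is positive for small $\gamma$. Given $(F,\omega)$, the $y_\ell$ are independent with law
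$$\Big(1-\frac kp\Big)N(0,I)+\frac k{pr}\sum_{j=1}^rN(0,I+\gamma H_j),\qquad H_j=FS_jF^T+\alpha_j(\omega)I .$$
Thus (ii) holds exactly, with $H=(H_1,\dots,H_r)$.

For each $\omega$, the determinant in (i) is a polynomial in $F$. At $F=\tau I$, the Jacobian is $\tau^2I$ plus a matrix free of $\tau$, and so is invertible for large $\tau$. This proves (i).

For $\beta\sim N(0,S)$ we have $E|\beta|^2\beta\beta^T=(\operatorname{tr}S)S+2S^2$. Hence (9) says that, given $\omega$, both $\Sigma_{\ell\ell}-1$ and $(\Sigma_{\ell\ell}-1)b_\ell b_\ell^T$ have mean zero. Their variances are bounded, so the sum in Definition 1 is $O_P(\sqrt p)$. Conditions 1–3 follow as in the proof of Theorem 2. This proves (iii).

(b) Fix an integer $q>\max(2,2/\delta)$. Let $\nu_0$ be the uniform density on the box used for Theorem 2. Give $\beta_\ell$ the density $\nu_0(1+P)$, where $P$ is a small polynomial of degree at most $q$ with $\int P\nu_0=0$. Let $\omega$ collect the moments of $\beta_\ell$ of degrees $1$ to $q$. The monomials are linearly independent on the box, so $P\mapsto\omega$ is an affine bijection, and $\omega$ can range over a small ball. Put $\psi_\ell=1-|b_\ell|^2$. Property (iii) follows from the law of large numbers.

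Define $H_j(t)$, for $t\in\mathbb R^m$, by
$$E_\omega\exp\big(s\,t^TF\beta-s^2|t|^2|\beta|^2/2\big)=\sum_{j\ge0}s^jH_j(t)/j! .$$
Then $H_j$ is a form of degree $j$ in $t$. It is polynomial in $F$ and linear in the moments of degree $j$. At $F=\tau I$, we have $\tau^{-j}H_j(t)\to E_\omega(t^T\beta)^j$ as $\tau\to\infty$, and this limit is an invertible linear function of those moments. Hence (i) holds for $H=(H_1,\dots,H_q)$.

The density of $N(Fb,(1-|b|^2)I)$ is a smooth $L^1$-valued function of $b$ near zero. Expand it to order $q$ and average over $b_\ell$. The remainder has $L^1$ norm at most $C(F)\gamma^{(q+1)/2}$. The main term has Fourier transform
$$e^{-|t|^2/2}\Big\{1+\frac kp\sum_{j=1}^q(\mathrm i\sqrt\gamma)^jH_j(t)/j!\Big\},$$
so it depends only on $H$ and $p$. Its normalized positive part is a density within $O(\gamma^{(q+1)/2})$ of that of $y_\ell$ in $L^1$. Since $p\gamma^{(q+1)/2}\to0$, property (ii) follows. ∎

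**Proof of Result 1.** Let $\mathrm{He}_j$ be the monic Hermite polynomials for the standard normal law, and write $f=f_1$. Given $f$, the variable $x_{1\ell}$ is $N(b_\ell f,1-b_\ell^2)$. The generating function $e^{tx-t^2/2}$ then gives $E\{\mathrm{He}_j(x_{1\ell})\mid f\}=b_\ell^j\,\mathrm{He}_j(f)$. As in Lemma 2,
$$h_j:=\overline{\mathrm{He}_{2j}(x_{1\ell})}=\overline{b^{2j}}\;\mathrm{He}_{2j}(f)+O_P(p^{-1/2}),$$
and $\overline{b^{2j}}\ge K^{-j}$ by Jensen's inequality. For fixed $J$, the signs of $h_0,\dots,h_J$ therefore agree with those of $\mathrm{He}_0(f),\mathrm{He}_2(f),\dots,\mathrm{He}_{2J}(f)$ with probability tending to one, uniformly over the models.

The latter are the monic orthogonal polynomials in $f^2$ for the $\chi_1^2$ law. By the Sturm property (Szegő, 1975, Section 3.3), their number of sign changes equals the number of zeros of $\mathrm{He}_{2J}$ that exceed $|f|$. The observed count thus identifies the smallest such zero, which we take as the estimate $\tilde z$.

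The function $e^{-x^2/4}\mathrm{He}_{2J}(x)$ solves $u''+(2J+1/2-x^2/4)u=0$. By Sturm's comparison theorem, this zero is within $O(J^{-1/2})$ of $|f|$ for each fixed $f$. Letting $J$ grow sufficiently slowly with $p$ gives $\tilde z-|f|\to0$ in probability. Since $f^2\ne1$ almost surely, also $h_1/(\tilde z^2-1)-\overline{b^2}\to0$ in probability. Lemma 1, with $\lambda=k=p$, completes the proof. ∎
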